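# Arithmetic Circuits Subsume Exact Compilation of Bayesian Networks with Generic Parameters, up to Quasi-Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

We bound what a compiler can gain from unlimited preprocessing of the numbers in a Bayesian network, when those numbers are generic. Fix a graph and a pattern of local structure, such as zeros, equal entries or noisy-OR tables. Suppose the network polynomial has an arithmetic circuit of size $s$ for a set of parameter settings of positive measure, each setting having its own circuit. We show that it then has a single exact circuit, of size quasi-polynomial in $s$ and the size of the model, that takes the parameters as inputs. Similar bounds hold for exact variational formulas, and for real-valued data structures that return exact probabilities of evidence through analytic operations. These results are unconditional, but they establish only that the circuits exist. They rest on a version of Newton iteration that tolerates arbitrary singularities. If the $h\times h$ permanent needs circuits of size $2^{h^{\Omega(1)}}$, it follows that networks with unrestricted generic tables, bounded domains and boundedly many parents can be compiled to quasi-polynomial size precisely when their treewidth is polylogarithmic.

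## 1. INTRODUCTION

A Bayesian network specifies a probability distribution through a graph and a table of numbers at each node [Pearl 1988]. Darwiche [2003] encodes this distribution as a *network polynomial*, and answers queries by evaluating and differentiating an arithmetic circuit for it. He proposes the size of the smallest such circuit as the measure of a network's difficulty, and describes two ways to build circuits. The first uses only the graph, and its output is valid for all values of the parameters. The second looks at the values, and can do far better when some of them are zero, one, or equal to each other.

We ask how much more can be gained by looking at the values. A compiler runs offline, so it may do anything with the tables. It may diagonalize them, fit a tensor decomposition, train a neural network, or precompute quantities that are #P-hard. Preprocessing does help in simple cases: it saves about half the multiplications needed to evaluate a generic univariate polynomial [Pan 1966]. Could it give exponential savings for some class of networks? Three groups of earlier results bear on this question.

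The first group shows that large treewidth makes inference hard on every class of graphs, under complexity assumptions [Chandrasekaran et al. 2008; Kwisthout et al. 2010]. In these results the parameters are part of the input and are chosen by an adversary. They do not address typical parameters that are known in advance.

The second group does allow free preprocessing [Cadoli et al. 2002; Darwiche and Marquis 2002]. Here one designs a special instance whose queries encode a hard problem. This shows that some instances cannot be compiled, but it does not compare compiled and uncompiled inference on a given graph.

The third group shows that circuits simulate other methods. Jointree propagation evaluates and differentiates a circuit [Darwiche 2003; Park and Darwiche 2004]. Closest to our work, Broadrick et al. [2025] show that a real RAM which handles virtual evidence for a distribution yields a circuit for that distribution. They also show, assuming FP ≠ #P, that efficient inference with ordinary evidence need not yield uniform small circuits. Their simulation concerns one fixed distribution, so anything precomputed from its parameters would survive in the circuit as a constant.

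We show how to remove such constants. Let $N$ bound the number of variables, their numbers of values, and the complexity of a single table entry as a polynomial in the free parameters. If a positive-measure set of parameter settings have circuits of size $s$, then one circuit of size

$$2^{O(\log N\,\log s\;+\;\log^3 N)}$$

computes the network polynomial for all settings at once. No assumption is made on the graph, or on how the individual circuits were found. We obtain the same bound from exact variational formulas. We also obtain it, for the probability of each piece of evidence, from data structures that answer only ordinary queries.

The proofs recompute the compiler's constants by Newton iteration. The difficulty is that the equations satisfied by these constants may be highly singular. Our main technical result handles arbitrary singularities at quasi-polynomial cost, without passing to a limit. It also shows that a low-degree polynomial which has small circuits in each of two groups of variables separately has a quasi-polynomial circuit in both jointly.

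Section 2 defines local structure and the two notions of circuit complexity that we compare. Section 3 presents the result on Newton iteration, and Section 4 applies it to three kinds of inference method. Section 5 draws the consequences for treewidth, and Section 6 concludes. All proofs are in the appendix.

## 2. NETWORK POLYNOMIALS AND LOCAL STRUCTURE

### 2.1 Technical preliminaries

We write $x$ for a value of variable $X$, and $\mathbf u$ for an instantiation of its parents. We write $\mathbf x$ for an instantiation of all variables, and $\mathbf e$ for *evidence*, an instantiation of some of them. The symbol $\sim$ denotes compatibility.

An *arithmetic circuit* computes polynomials from variables and complex constants, using additions and multiplications with two inputs. Its *size* is the number of operations, which is within a factor of two of the edge count used by Darwiche [2003]. We write $L(F)$ for the least size of a circuit for a polynomial or polynomial map $F$. If $F$ has real coefficients, real constants suffice at the cost of a constant factor.

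A *program* is a circuit that may also apply analytic functions of one variable, such as $1/z$, $\exp$, $\log$ or $\tanh$. Its *length* is its number of operations, and it is defined on an open set of inputs. A *real program* uses real constants and real-analytic functions.

A subset of $\mathbb R^m$ is *non-null* if it is not contained in a set of Lebesgue measure zero. For $s,N\ge 2$, we write $\mathrm{qp}(s,N)$ for a bound of the form $2^{O(\log N\log s+\log^3N)}$ with an absolute implied constant.

### 2.2 Numeric and symbolic complexity

We describe local structure by letting the table entries depend on free parameters.

**Definition 1.** *A model is a directed acyclic graph over discrete variables, together with a real polynomial $\theta_{x|\mathbf u}(t)$ in parameters $t=(t_1,\dots,t_m)$ for each table entry. Its network polynomial is*

$$f(\lambda,t)=\sum_{\mathbf x}\ \prod_{x\mathbf u\sim\mathbf x}\lambda_x\,\theta_{x|\mathbf u}(t).$$

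*The model is $N$-bounded if it has at most $N$ variables, each with at most $N$ values, and each $\theta_{x|\mathbf u}$ has degree and circuit size at most $N$.*

A *setting* is a point $t\in\mathbb R^m$. We write $f(\mathbf e,t)$ for the result of replacing $\lambda_x$ by 1 if $x\sim\mathbf e$ and by 0 otherwise. When the tables are distributions, this is the probability of $\mathbf e$.

A model has *unrestricted tables* if, in each conditional distribution, all entries but one are distinct parameters and the last is one minus their sum. Prescribed zeros, ones and equalities give other models, as do noisy-OR tables. The bound $N$ does not limit the number of entries in a table.

A model has two kinds of circuit complexity. Its *numeric complexity* at a setting $t$ is $L(f(\cdot,t))$. Here only the indicators $\lambda_x$ are inputs, and the constants may depend on $t$ in any way. Its *symbolic complexity* is $L(f)$, where the parameters are inputs too. Substitution shows that numeric complexity never exceeds symbolic complexity.

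For an example, take a complete graph on three binary variables. For almost every setting, the network polynomial is a sum of two products,

$$(y_1\lambda_a+y_2\lambda_{\bar a})(y_3\lambda_b+y_4\lambda_{\bar b})(y_5\lambda_c+y_6\lambda_{\bar c})+(y_7\lambda_a+y_8\lambda_{\bar a})(y_9\lambda_b+y_{10}\lambda_{\bar b})(y_{11}\lambda_c+y_{12}\lambda_{\bar c}).$$

Finding the complex numbers $y_i$ requires a square root, so they cannot simply be replaced by polynomials in $t$. Moreover, if local structure makes the three variables independent, the Jacobian of the equations for the $y_i$ drops rank at every solution. In a large circuit, the constants may be algebraic functions of exponential degree, defined by equations of exponential multiplicity.

## 3. NEWTON ITERATION AT SINGULAR SOLUTIONS

Our aim in this section is to solve a system of equations, up to a given order in its parameters, with a small circuit. We assume only that a solution exists.

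### 3.1 The lifting theorem

**Theorem 1.** *Let $\kappa,d\ge2$. Let $G_q(y,t)$, $q\in Q$, be any family of functions on an open set $\Omega\subseteq\mathbb C^\kappa\times\mathbb C^m$, each computed by a program of length at most $g$, where $g\ge1$. Suppose $c(t)$ is holomorphic on a nonempty open set, has its graph in $\Omega$, and satisfies $G_q(c(t),t)=0$ for all $q$. Then there are a point $t_0$ and a polynomial map $\hat y(t)$, with $\hat y(t_0)=c(t_0)$ and $L(\hat y)\le g\cdot\mathrm{qp}(\kappa,d)$, such that*

$$G_q(\hat y(t),t)=O(|t-t_0|^{d+1})\qquad\text{for all } q\in Q.$$

The family may be infinite, and the solution need not be isolated. The bound does not depend on its multiplicity.

When the Jacobian is invertible, Newton iteration gives a polynomial bound. This is a standard tool in circuit factorization; see, for example, [Chou et al. 2019]. For a single equation, Kaltofen [1987] handles a multiple root at a cost polynomial in the multiplicity. Bürgisser [2004] removes that dependence, but obtains only a limit of small circuits. For systems, the usual remedy is *deflation*, which adjoins derivatives of the equations until the solution becomes regular [Lecerf 2002; Leykin et al. 2006]. The bounds in those works depend on the multiplicity, which can be exponential in $\kappa$.

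Theorem 1 makes the residuals small, and does not claim that $\hat y$ agrees with $c$ to high order. For this reason it does not settle the factor conjecture discussed by Bürgisser [2004]. Small residuals are all that inference needs.

### 3.2 Deflation in logarithmically many rounds

Say that the system has *order at least $a$* if, for all $q$ and $t$, the Taylor series of $\eta\mapsto G_q(c(t)+\eta,t)$ has no term of degree below $a$. In that case, freezing the unknowns at $c(t_0)$ leaves residuals of order $a$ in $t-t_0$. It is therefore enough to change unknowns until the order exceeds $d$.

Solving for the lowest nonvanishing derivatives raises the order by at least one. But each such round multiplies the circuit size, so $d$ rounds would have exponential cost. Our rounds raise the order from $a$ to $4a/3$. We expand each equation along curves

$$y+\tau^3u+\tau^4v$$

and set certain coefficients of $\tau$ to zero. Here $v$ is a constant vector. The vector $u$ must lie among the directions not yet determined. These directions vary with $t$, so $u$ becomes a new unknown. For example, if $G=(y-c(t))^3$, the coefficient of $\tau^6$ is $3u^2(y-c(t))$, which has a simple root in $y$.

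The exponents 3 and 4 are close enough that the new equations are insensitive to first-order errors in $u$. As a result, $a$ successive deflation steps can be solved side by side, instead of one inside another. The use of unequal weights is borrowed from resolution of singularities [Abramovich et al. 2024], though we need no result from that theory.

### 3.3 Separate and joint complexity

A first consequence is an analogue for circuits of Hartogs' theorem on separately holomorphic functions.

**Theorem 2.** *Let $F(x,t)$ be a polynomial in two groups of variables, of degree at most $d$ in $t$. Suppose that $L(F(x,\cdot))\le s$ for every complex $x$, and that $L(F(\cdot,t))\le s$ for a non-null set of real $t$. Then $L(F)\le\mathrm{qp}(s,d)$.*

Theorem 2 does not apply directly to network polynomials, since computing $f(\lambda,\cdot)$ for a fixed $\lambda$ is already an inference problem. We next show that its first hypothesis can be dropped for them.

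## 4. ELIMINATING THE COMPILATION PHASE

The probabilities of evidence are characterized by two families of identities:

$$f(\mathbf x,t)=\prod_{x\mathbf u\sim\mathbf x}\theta_{x|\mathbf u}(t),\qquad\qquad f(\mathbf e,t)=\sum_x f(\mathbf e x,t)\quad\text{for $X$ not observed in $\mathbf e$}.\tag{1}$$

There are exponentially many identities, but each is cheap to check. Kabanets and Impagliazzo [2004] use identities of this kind to verify a circuit for the permanent. We use them as equations for a compiler's constants.

### 4.1 Circuits with numeric constants

**Theorem 3.** *Let $f$ be the network polynomial of an $N$-bounded model. If $L(f(\cdot,t))\le s$ for a non-null set of settings $t$, then $L(f)\le\mathrm{qp}(s,N)$.*

Hence numeric and symbolic complexity are quasi-polynomially related at almost every setting of every model. The symbolic circuit is also correct at the exceptional settings. Differentiating it as in [Darwiche 2003] gives all posterior marginals, and all derivatives of the probability of evidence with respect to $t$.

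Some restriction to generic settings is necessary, since uniform tables make any network trivial. Genericity is measured within the model, however, so the theorem applies after any fixed pattern of zeros and equalities has been imposed. Up to the stated overhead, a compiler gains nothing from the numbers beyond what the pattern already offers.

### 4.2 Other compiled forms

A compiler need not produce a circuit, and its output may support only ordinary evidence. The next definition allows for both.

**Definition 2.** *A scheme of size $s$ is a family of real programs $U_{\mathbf e}(y_1,\dots,y_s)$ of length at most $s$, one for each piece of evidence $\mathbf e$. It compiles a setting $t$ if some $y\in\mathbb R^s$ satisfies $U_{\mathbf e}(y)=f(\mathbf e,t)$ for all $\mathbf e$.*

The vector $y$ is the compiled form. It may depend on $t$ arbitrarily, and the programs for different queries may be unrelated.

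**Theorem 4.** *If a scheme of size $s$ compiles a non-null set of settings of an $N$-bounded model, then $L(f(\mathbf e,\cdot))\le\mathrm{qp}(s,N)$ for every $\mathbf e$.*

The theorem also covers methods that branch. Consider a machine that stores $s$ real numbers and performs at most $s$ real operations per query, drawn from a countable stock of analytic functions and constants. Let it also compare, round, and perform unlimited discrete computation. For fixed $t$ and $\mathbf e$ it follows a single path, and the real operations on that path form a program. There are only countably many resulting schemes. If the machine is exact on a non-null set of settings, one of those schemes compiles a non-null set. This includes neural networks with real weights and ReLU, sigmoid or softmax units, provided their answers are exact.

To recover the whole network polynomial, give each variable $X$ a *sensor*, meaning a new binary child with an unrestricted table. The probability that all sensors are true is $f(\lambda,t)$, where $\lambda_x$ is the probability that the sensor of $X$ is true given $x$.

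**Corollary 1.** *Let $f$ be the network polynomial of an $N$-bounded model. If a scheme of size $s$ compiles a non-null set of settings of the model extended by sensors, then $L(f)\le\mathrm{qp}(s,N)$.*

This is consistent with the separation of Broadrick et al. [2025], whose example has fixed parameters and no sensors.

### 4.3 Variational formulas

Some methods characterize the answer instead of computing it directly. For example, fixed points of belief propagation and its generalizations correspond to stationary points of free energies [Yedidia et al. 2005].

**Theorem 5.** *Let $f$ be the network polynomial of an $N$-bounded model, and let $\Phi(y,\lambda,t)$ be a real program of length at most $s$, with $y\in\mathbb R^s$. Suppose that for a non-null set of pairs $(\lambda,t)$ there is a $y$ with*

$$\nabla_y\Phi(y,\lambda,t)=0\qquad\text{and}\qquad\Phi(y,\lambda,t)=\log f(\lambda,t).$$

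*Then $L(f)\le\mathrm{qp}(s,N)$.*

Equality constraints are covered by including their Lagrange multipliers in $y$. The stationary point need not be unique, isolated, or easy to find. Only the length of the objective enters the bound.

## 5. TREEWIDTH AND GENERIC PARAMETERS

Once the parameters are inputs, we may substitute adversarial values for them. Worst-case reductions therefore give lower bounds for almost all settings, even after preprocessing. We use a reduction through grid minors, in the manner of Chandrasekaran et al. [2008]. Write $\mathrm{per}_h$ for the permanent of an $h\times h$ matrix of variables.

**Theorem 6.** *There is a constant $\gamma>0$ with the following property. Consider an $N$-bounded model with unrestricted tables and at least two values per variable. Let $w$ be the treewidth of its underlying undirected graph, and let $h=\lfloor\gamma w^\gamma\rfloor$. Suppose a non-null set of settings have numeric complexity at most $s$, or are compiled by a scheme of size $s$. Then $L(\mathrm{per}_h)\le\mathrm{qp}(s,N)$.*

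The theorem needs no sensors and no bound on the degrees of the graph.

If each variable has at most $p$ parents, adding its parents to every bag that contains it gives a jointree with clusters of size at most $(p+1)(w+1)$. The circuit embedded in that jointree [Darwiche 2003] is itself a scheme, whose stored numbers are the table entries. Together with Theorem 6, this gives a conditional classification.

**Corollary 2.** *Assume that $L(\mathrm{per}_h)\ge2^{h^{\varepsilon}}$ for some $\varepsilon>0$ and all large $h$. Take any sequence of models with unrestricted tables, a bounded number of parents per variable, and between two and a bounded number of values per variable. Writing $n$ for the number of variables, the following are equivalent:*

1. *the treewidth is $(\log n)^{O(1)}$;*
2. *there are jointree circuits of size $2^{(\log n)^{O(1)}}$;*
3. *there are schemes of size $2^{(\log n)^{O(1)}}$ that compile non-null sets of settings.*

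Van Bremen and Pote [2026] report, and build on, a recent superpolynomial lower bound for the permanent. A bound that is merely superpolynomial does not survive our overhead, so we state Corollary 2 conditionally.

## 6. CONCLUSION

We have shown that, for generic parameters, arithmetic circuits with symbolic parameters match several much broader classes of exact methods up to quasi-polynomial overhead. These are circuits with arbitrary precomputed constants, real-valued data structures for the probability of evidence, and variational formulas. The comparison holds graph by graph, and for each polynomially parametrized pattern of local structure.

The results have three limits. They concern exact answers, they give no lower bound at exceptional settings, and they provide no efficient procedure for finding the symbolic circuit. We also do not know whether the overhead in Theorem 1 can be made polynomial. If it can, any superpolynomial lower bound for the permanent over $\mathbb C$ would carry over to almost all settings of unrestricted networks whose underlying graphs have treewidth $N^{\Omega(1)}$.

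## APPENDIX

## A. PROOFS OF THEOREMS

Two maps *agree to order $k$* at a point if their Taylor series there coincide through degree $k$. For a holomorphic map $H$ and $k\ge1$, let $\mathrm{cost}_k(H)$ be the least $s$ such that, at every point of its domain, $H$ agrees to order $k$ with some circuit of size at most $s$. We write $[\tau^j]$ for the coefficient of $\tau^j$, and $\partial_\delta$ for the derivative in direction $\delta$. We use five standard facts.

**(F1)** A program of length $g$ has $\mathrm{cost}_k=O(kg)$, since each analytic gate can be replaced by its Taylor polynomial. The cost of a composition is at most the sum of the costs.

**(F2)** Given a circuit of size $s\ge1$ for $P(x,t)$ and a point $t_0$, the sum of the terms of $P$ of degree at most $d$ in $t-t_0$ has a circuit of size $O(d^2s)$ [Strassen 1973].

**(F3)** For a fixed vector $v$, the function $E(z,u,t)=[\tau^j]\,H(z+\tau^3u+\tau^4v,t)$ has $\mathrm{cost}_k(E)=O((j+1)^2\,\mathrm{cost}_{k+j}(H))$. Indeed, $E$ involves only derivatives of $H$ of order at most $j$, and a circuit for $H$ can be run on power series modulo $\tau^{j+1}$.

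**(F4)** Let $E(x,w)$ be $r$ equations in $x\in\mathbb C^r$, with a holomorphic solution $x=\varphi(w)$ along which $\partial E/\partial x$ is invertible. Then $\mathrm{cost}_k(\varphi)=O(k\,(\mathrm{cost}_k(E)+r^2))$. To see this at a point $w_0$, let $J$ be the Jacobian at $(\varphi(w_0),w_0)$, and let $\hat E$ agree with $E$ to order $k$ there. Put $x_0=\varphi(w_0)$ and $x_{i+1}=x_i-J^{-1}\hat E(x_i,w)$. By induction, $x_i$ agrees with $\varphi$ to order $i$ for all $i\le k$.

**(F5)** Consider a family of linear forms that depend holomorphically on a point. Their common kernel has its minimum dimension on a nonempty open set. Wherever that dimension is locally constant, the kernel locally has a holomorphic basis.

We also need two lemmas. The first turns a non-null set of solutions into an analytic family.

**Lemma 1.** *Let $Z$ be the common zero set of finitely many real-analytic functions on an open subset of $\mathbb R^\kappa\times\mathbb R^m$. If the projection of $Z$ to $\mathbb R^m$ is non-null, then $Z$ contains the graph of a real-analytic map defined on a nonempty open subset of $\mathbb R^m$.*

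*Proof.* The set $Z$ is a countable union of real-analytic submanifolds [Bierstone and Milman 1988]. One of them has a non-null projection. By Sard's theorem, the projection is a submersion at some point of that manifold. The implicit function theorem gives the map. $\square$

Such a map extends holomorphically to a complex neighborhood, and the analytic identities that it satisfies persist there. Complex unknowns are handled by separating real and imaginary parts.

The second lemma is a form of the classical fact that the generic fibers of a gradient map are affine; see [Hartman and Nirenberg 1959].

**Lemma 2.** *Let $\mathcal P$ be a linear space of polynomials on a finite-dimensional complex vector space $T$, spanned by homogeneous polynomials of positive degree. For $x\in T$, put*

$$K_x=\{\delta\in T:\ \partial_\delta p(x)=0\ \text{ and }\ \partial_\delta\partial_\xi p(x)=0\ \text{ for all }p\in\mathcal P,\ \xi\in T\}.$$

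*If $\dim K_x$ is constant for $x$ near $u$, then every $p\in\mathcal P$ vanishes on $K_u$.*

*Proof.* We claim that, for $k\ge2$ and $x$ near $u$, the symmetric form $D^kp(x)$ vanishes whenever $k-1$ of its arguments lie in $K_x$. For $k=2$ this is the definition.

Assume the claim for $k$. By (F5), any $k$ vectors in $K_x$ extend to local holomorphic vector fields $X_1,\dots,X_k$ with values in $K$. Differentiating the identity $D^kp\,[X_1,\dots,X_k]=0$ in a direction $\xi$ gives

$$D^{k+1}p\,[X_1,\dots,X_k,\xi]+\sum_i D^kp\,[X_1,\dots,\partial_\xi X_i,\dots,X_k]=0.$$

Each term of the sum vanishes by the claim for $k$. This proves the claim for $k+1$.

Now let $p\in\mathcal P$ be homogeneous of degree $k\ge1$, and let $\delta\in K_u$. Then $k!\,p(\delta)=D^kp(u)[\delta,\dots,\delta]$. This is zero by the claim if $k\ge2$, and by the definition of $K_u$ if $k=1$. $\square$

### Proof of Theorem 1

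A *system* is a family of holomorphic functions $G_q(z,t)$ on a common open set, together with a holomorphic solution $c(t)$ on a nonempty open set $D$. Its order is defined as in Section 3.2. To *shrink* $D$ is to replace it by a nonempty open subset. The next lemma performs one round.

**Lemma 3.** *Let a system in $\kappa$ unknowns have order at least $a\ge1$. After shrinking $D$, there are a holomorphic map $\tilde c:D\to\mathbb C^{\kappa'}$ with $\kappa'\le(a+1)\kappa$, and a holomorphic map $\pi(w,t)$ defined near its graph, such that:*

1. *$\pi(\tilde c(t),t)=c(t)$;*
2. *the system $G_q(\pi(w,t),t)$, with solution $\tilde c$, has order at least $4a/3$;*
3. *$\mathrm{cost}_k(\pi)=O\big(k\kappa\,(a^2\sup_q\mathrm{cost}_{k+4a}(G_q)+\kappa)\big)$ for every $k\ge1$.*

*Proof.* Suppressing $t$ from the notation, put

$$\Gamma_q(x,v,\tau)=G_q(c(t)+\tau^3x+\tau^4v,\ t).$$

This is a power series in $\tau$ whose coefficients are polynomials in $x$ and $v$. For $\nu=3a,\dots,4a$ we construct decreasing subspaces $T_\nu(t)\subseteq\mathbb C^\kappa$, each of constant dimension and holomorphic in $t$, such that

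$$\Gamma_q(x,v,\tau)=O(\tau^\nu)\qquad\text{for all }q,\ \ t\in D,\ \ x\in T_\nu(t),\ \ v\in\mathbb C^\kappa.\tag{2}$$

Since the order is at least $a$, we may take $T_{3a}=\mathbb C^\kappa$. Suppose that $T_\nu$ has been constructed and $\nu<4a$.

*Step 1: The leading forms.* For $x\in T_\nu$, write

$$\Gamma_q(x,v,\tau)=\tau^\nu p_{q,v}(x)+\tau^{\nu+1}r_{q,v}(x)+\cdots.$$

Let $\mathcal P$ be the span of the polynomials $p_{q,v}$ on $T_\nu$. By Taylor's formula,

$$p_{q,v}(x)=\sum_{3i+4l=\nu}\frac{1}{i!\,l!}\,D^{i+l}G_q(c)\,[x^i,v^l].$$

A term with $i=0$ has $l=\nu/4<a$, so it vanishes. Scaling $v$ multiplies the remaining terms by distinct powers of the scalar, so each of them lies in $\mathcal P$. Hence $\mathcal P$ is spanned by homogeneous polynomials of positive degree.

Define $K_x$ as in Lemma 2. Choose a pair $(t,x)$ with $x\in T_\nu(t)$ that minimizes $\dim K_x$, and a holomorphic map $u^*_\nu(t)\in T_\nu(t)$ through that pair. By (F5), we can shrink $D$ so that, for every $t\in D$, the dimension of $K_x$ is constant for $x$ near $u^*_\nu(t)$.

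*Step 2: New equations.* Introduce a vector $u_\nu$ of $\kappa$ new unknowns. For each $q$, each constant $v\in\mathbb C^\kappa$ and each $j\in\{\nu-3,\nu-2\}$, define a *test*

$$E(z,u_\nu,t)=[\tau^j]\,G_q(z+\tau^3u_\nu+\tau^4v,\ t).$$

We evaluate the test and its derivatives at $z=c(t)$ and $u_\nu=u^*_\nu(t)$.

- The value of $E$ is zero, by (2).
- The derivative of $E$ in $u_\nu$ is zero. Indeed, this derivative is $[\tau^j]$ of $\tau^{-1}\,\partial\Gamma_q/\partial v$. That series is $O(\tau^{\nu-1})$ by (2), whereas $j\le\nu-2$.
- The derivative of $E$ in $z$ is $[\tau^{j+3}]\,\partial\Gamma_q/\partial x$. We call this linear form the *normal* of the test. Its value on $\delta\in T_\nu$ is $\partial_\delta p_{q,v}(u^*_\nu)$ if $j=\nu-3$, and $\partial_\delta r_{q,v}(u^*_\nu)$ if $j=\nu-2$.

*Step 3: The next subspace.* Let $T_{\nu+1}(t)$ consist of the vectors in $T_\nu(t)$ on which all these normals vanish. Shrink $D$ so that it has constant dimension.

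For $x,\xi\in T_\nu$ we have $\Gamma_q(x,v+\xi,\tau)=\Gamma_q(x+\tau\xi,v,\tau)$. Comparing coefficients of $\tau^{\nu+1}$ gives

$$r_{q,v+\xi}=r_{q,v}+\partial_\xi p_{q,v}.$$

Both $v$ and $v+\xi$ index tests. So every $\delta\in T_{\nu+1}$ satisfies $\partial_\delta p_{q,v}(u^*_\nu)=0$ and $\partial_\delta\partial_\xi p_{q,v}(u^*_\nu)=0$, which means that $T_{\nu+1}\subseteq K_{u^*_\nu}$. By Lemma 2, every $p_{q,v}$ vanishes on $T_{\nu+1}$. This proves (2) for $\nu+1$.

*Step 4: Solving the tests.* The final space $T_{4a}(t)$ is the common kernel of the normals from all $a$ stages. Let $\rho\le\kappa$ be its codimension. Choose $\rho$ tests whose normals are independent at some point of $D$. After shrinking $D$, their common kernel is $T_{4a}(t)$ throughout.

Split $z=(z',z'')$, with $z'\in\mathbb C^\rho$, so that the Jacobian of these tests in $z'$ is invertible. Let $w$ consist of $z''$ and the $a$ vectors $u_\nu$. Let $\tilde c(t)$ consist of $c''(t)$ and the vectors $u^*_\nu(t)$. After shrinking $D$ again, the implicit function theorem solves the chosen tests as $z'=\varphi(w,t)$ near the graph of $\tilde c$. Put $\pi(w,t)=(\varphi(w,t),z'')$.

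Property 1 holds because the tests vanish at the true solution. Property 3 follows from (F3) and (F4).

*Step 5: The new order.* Differentiate the chosen tests along $\pi$ at $w=\tilde c(t)$. Their derivatives in the $u_\nu$ vanish there, so the image of $\partial\pi/\partial w$ lies in the common kernel $T_{4a}(t)$ of their normals. For any direction $\omega$, therefore,

$$\pi(\tilde c(t)+\sigma\omega,\ t)=c(t)+\sigma x+\sigma^2b(\sigma),$$

with $x\in T_{4a}(t)$ and $b$ holomorphic. Put $\sigma=\tau^3$. The value of $G_q$ at this point is $\Gamma_q(x,\tau^2b(\tau^3),\tau)$. It is $O(\tau^{4a})$, because (2) holds identically in $v$. Its order in $\sigma$ is thus at least $4a/3$. As $\omega$ was arbitrary, property 2 follows. $\square$

We now prove the theorem. The given system has order at least $a_0=1$. Apply Lemma 3 repeatedly, with $a_{i+1}=\lceil4a_i/3\rceil$, and stop at the first $R$ with $a_R>d$. Then $R=O(\log d)$, and the number of unknowns never exceeds $\bar\kappa=\kappa(d+1)^R$.

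Let $\Pi_i$ be the composition of the first $i$ maps $\pi$, so that the $i$th system is $G_q(\Pi_i(w,t),t)$. Put $k_i=d+4d(R-i)$ and $C_i=\mathrm{cost}_{k_i}(\Pi_i)$, with $C_0=0$. By (F1), each equation of the $i$th system has $\mathrm{cost}_{k_i}$ at most $C_i+O(k_0g)$. Since $k_{i+1}+4a_i\le k_i$, Lemma 3 gives

$$C_{i+1}\le C_i+O\big(k_0\bar\kappa\,(d^2(C_i+k_0g)+\bar\kappa)\big).$$

Thus $C_{i+1}+g\le(\bar\kappa d)^{O(1)}(C_i+g)$, and so $C_R\le g\,(\bar\kappa d)^{O(R)}=g\cdot\mathrm{qp}(\kappa,d)$.

Let $\tilde c$ be the solution of the last system, and fix $t_0$ in its domain. Put $y(t)=\Pi_R(\tilde c(t_0),t)$. The last system has order greater than $d$, and $\tilde c(t_0)-\tilde c(t)=O(|t-t_0|)$. Hence

$$G_q(y(t),t)=O(|t-t_0|^{d+1})\qquad\text{for all }q.$$

Some polynomial map $\hat y$ with $L(\hat y)\le C_R$ agrees with $y$ to order $d$ at $t_0$. It satisfies the same estimates, and $\hat y(t_0)=c(t_0)$. $\square$

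### Proof of Theorem 2

Replacing the constants of a circuit of size at most $s$ by unknowns $y\in\mathbb C^{2s+1}$ gives a *skeleton* $U(y,x)$. There are finitely many skeletons. So for one of them, the identity $U(y,\cdot)=F(\cdot,t)$ has a solution $y$ for a non-null set of $t$. This identity is a finite system of polynomial equations, and Lemma 1 gives a holomorphic solution $c(t)$.

Apply Theorem 1 to the family

$$G_x(y,t)=U(y,x)-F(x,t),$$

indexed by all complex $x$. By the first hypothesis, each member has a circuit of size $O(s)$. We obtain a map $\hat y$ such that, for every $x$, the polynomials $U(\hat y(t),x)$ and $F(x,t)$ agree to order $d$ at $t_0$.

Since $F$ has degree at most $d$ in $t$, it equals the truncation of $U(\hat y(t),x)$ to degree $d$ in $t-t_0$. The bound follows from (F2). $\square$

### Proof of Theorem 3

The degree of $f$ in $t$ is at most $d=N^2$. As in the previous proof, there are a skeleton $U$ and a holomorphic map $c$ with $U(c(t),\lambda)=f(\lambda,t)$.

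Let $\lambda[x]$ be obtained from $\lambda$ by setting $\lambda_x$ to 1 and the other indicators of $X$ to 0. Let $1_{\mathbf x}$ be the indicator vector of a complete instantiation. Consider the functions

$$U(y,1_{\mathbf x})-\prod_{x\mathbf u\sim\mathbf x}\theta_{x|\mathbf u}(t)\qquad\text{and}\qquad U(y,\lambda)-\sum_x\lambda_x\,U(y,\lambda[x]).$$

The first kind is indexed by all $\mathbf x$. The second is indexed by all variables $X$ and all complex vectors $\lambda$. Each function has a circuit of size $O(Ns+N^2)$. Each vanishes at $y=c(t)$, the second kind because every term of $f$ contains exactly one indicator of $X$.

Let $\hat y$ be given by Theorem 1, and write $\equiv$ for agreement to order $d$ at $t_0$. For any fixed $\lambda$, use the second kind of equation for each variable in turn, and then the first kind. This gives

$$U(\hat y(t),\lambda)\ \equiv\ \sum_{\mathbf x}\Big(\prod_{x\sim\mathbf x}\lambda_x\Big)U(\hat y(t),1_{\mathbf x})\ \equiv\ f(\lambda,t).$$

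So $f$ is the truncation of $U(\hat y(t),\lambda)$ to degree $d$ in $t-t_0$. By (F2), $L(f)\le\mathrm{qp}(s,N)$. $\square$

### Proof of Theorem 4

Apply Lemma 1 to the finitely many equations $U_{\mathbf e}(y)=f(\mathbf e,t)$, obtaining a solution $c(t)$. Near a point of its graph, $c$ and all gates of all the programs extend holomorphically. By (1), $c$ solves the equations

$$U_{\mathbf x}(y)-\prod_{x\mathbf u\sim\mathbf x}\theta_{x|\mathbf u}(t)=0\qquad\text{and}\qquad U_{\mathbf e}(y)-\sum_xU_{\mathbf ex}(y)=0.$$

Each left side has a program of length $O(Ns+N^2)$. Let $\hat y$ be given by Theorem 1 with $d=N^2$.

By induction on the number of unobserved variables, $U_{\mathbf e}(\hat y(t))$ agrees with $f(\mathbf e,t)$ to order $d$ at $t_0$. Replace $U_{\mathbf e}$ by a circuit that agrees with it to order $d$ at $c(t_0)$, using (F1). Then truncate, using (F2). The result computes $f(\mathbf e,\cdot)$ and has size $\mathrm{qp}(s,N)$. $\square$

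### Proof of Theorem 5

Take $p=(\lambda,t)$ as the parameter vector. The total degree of $f$ is at most $d=N^2+N$. Lemma 1, applied to the equations $\nabla_y\Phi=0$ and $\exp\Phi=f$, gives a solution $c(p)$. We extend $c$ and $\Phi$ holomorphically as before.

By the chain rule, each $G_i=\partial\Phi/\partial y_i$ has a program of length $O(s)$. Carry out the proof of Theorem 1 for the family $(G_i)$, obtaining $\Pi_R$, $\tilde c$, $p_0$ and $\hat y$. Put

$$H(w,p)=\Phi(\Pi_R(w,p),p)-\Phi(c(p),p).$$

This function vanishes at $w=\tilde c(p)$. Each of its derivatives in $w$ is a combination, with holomorphic coefficients, of the functions $G_i(\Pi_R(w,p),p)$. Those have order greater than $d$ at $w=\tilde c(p)$, and hence so does $H$.

It follows that $H(\tilde c(p_0),p)=O(|p-p_0|^{d+1})$. Therefore $\exp\Phi(\hat y(p),p)$ agrees with $f$ to order $d$ at $p_0$. Facts (F1) and (F2) complete the proof. $\square$

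### Proof of Theorem 6

Assume $h\ge1$. By Theorem 3 or Theorem 4, $L(f(\mathbf e,\cdot))\le\mathrm{qp}(s,N)$ for every $\mathbf e$. Since $h\le N$, it suffices to find $\mathbf e$ such that $\mathrm{per}_h$ can be obtained from $f(\mathbf e,\cdot)$ with $h^{O(1)}$ further operations. As $f(\mathbf e,\cdot)$ is a polynomial, we may substitute arbitrary complex table entries, provided each conditional distribution sums to one.

*Step 1: A planar sum.* For a graph $W$ with a $2\times2$ matrix $M_{ab}$ on each edge, let

$$Z_W=\sum_{\sigma\in\{0,1\}^{V(W)}}\ \prod_{ab\in E(W)}M_{ab}(\sigma_a,\sigma_b).$$

We express $\mathrm{per}_h(X)$ in this form, with $W$ planar, of maximum degree three, and of size $h^{O(1)}$.

Take a NAND circuit of size $h^{O(1)}$ that recognizes $h\times h$ permutation matrices, and make it planar using crossover gadgets [McColl 1981]. Replace each wire, with its fan-out, by a tree of maximum degree three carrying identity matrices.

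For bits $a,b,c$, the indicator of $c=\mathrm{NAND}(a,b)$ equals $c+ab(1-2c)$. So a gate becomes one vertex joined to leaves of the trees for its inputs and output. Its three edges have weights $(1,1,c)$ when its own bit is 0, and $(a,b,1-2c)$ when its own bit is 1.

Finally, attach a pendant edge with matrix $\mathrm{diag}(0,1)$ to the output, and one with matrix $\mathrm{diag}(1,X_{ij})$ to input $(i,j)$. Then $Z_W=\mathrm{per}_h(X)$.

*Step 2: Finding $W$ in the network.* Form $W'$ by replacing each edge $ab$ of $W$ with a gadget. The gadget consists of a cycle $p_1p_2p_3p_4$, a vertex adjacent to $a,p_1,p_2$, and a vertex adjacent to $b,p_3,p_4$. The graph $W'$ is planar and has maximum degree three.

Every planar graph on $\ell$ vertices is a minor of a grid of side $O(\ell)$ [Robertson et al. 1994]. That grid is a minor of every graph whose treewidth exceeds a fixed polynomial in $\ell$ [Chekuri and Chuzhoy 2016]. A minor of maximum degree three occurs as a subdivision. So if $\gamma$ is small enough, the underlying graph of the model contains a subdivision of $W'$.

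The network is acyclic, so each subdivided cycle has a vertex $z$ at which both cycle edges point inward. Choose one of $p_1,p_2$ and one of $p_3,p_4$, both different from $z$. Route a path from $a$ to $b$ through these two vertices, along the arc that contains $z$. These paths form a subdivision $S$ of $W$. On each of them, we have marked an interior vertex whose two edges in $S$ both point inward.

*Step 3: Choosing the tables.* Variables outside $S$ are constant and unobserved. Variables in $S$ use only two values, 0 and 1, and depend only on their parents along edges of $S$. Let each edge of $S$ carry the value of its tail.

- A marked vertex is observed to be 1. Its probability of being 1 is an arbitrary matrix $A_{ab}$, indexed by its two parents.
- A vertex with no incoming edge is uniform.
- A vertex with one incoming edge copies its parent.
- Any other vertex with no outgoing edge is observed to be 1. It takes this value exactly when its parents agree.
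- A vertex with two incoming edges and one outgoing edge is the exclusive-or of its parents.

Vertices of the second, third and fourth kinds force their incident edges to agree, up to a factor of $1/2$ for the second kind. A vertex of the last kind has degree three, so it is a vertex of $W$. It forces its edge values $x,x',x''$ to have even parity, a constraint equal to $\frac12\sum_{\sigma\in\{0,1\}}(-1)^{\sigma(x+x'+x'')}$. This is a holographic change of basis [Valiant 2008].

Let $H_a$ be the matrix $((-1)^{\sigma x})_{\sigma,x}$ if $a$ is of the last kind, and the identity otherwise. For the evidence $\mathbf e$ just described, there is an integer $j$ such that

$$f(\mathbf e,\cdot)=2^{-j}\sum_\sigma\prod_{ab\in E(W)}(H_aA_{ab}H_b)(\sigma_a,\sigma_b).$$

Taking $A_{ab}=H_a^{-1}M_{ab}H_b^{-1}$ gives $2^{-j}\,\mathrm{per}_h(X)$. The substitution costs $O(1)$ operations per edge of $W$. $\square$
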